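\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}

\title{A Short Solution of the Optimal Periodic Dividend and Proportional Reinsurance Problem in the Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an insurer with a diffusion surplus that pays dividends at the arrival times of an independent Poisson process and buys proportional reinsurance at a safety loading no smaller than its own. Kelbert and Moreno-Franco showed that a periodic-classical barrier strategy maximizes the expected discounted dividends until bankruptcy, by building the value function separately in seven parameter regimes. We give one short proof that covers all the regimes. It follows a single orbit of a planar differential system backwards from infinity and needs no smooth-fit equations. The explicit barriers, the critical Poisson rates and the value function are then read off from this orbit.
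\end{abstract}

\section{Introduction}

The choice of dividends and risk exposure for a company with a diffusion surplus is a classical topic of risk theory (e.g., see \citealp{RS1996,AT1997}). For proportional reinsurance with dividends payable at any time, \citet{HT1999} and \citet{T2000} found that two levels describe the optimal policy. Above the first the insurer keeps all of its risk, and above the second it distributes the excess to its shareholders. Another line of work allows payments only at Poisson arrival times, with no reinsurance (e.g., \citealp{ACT2011,NPYY2018}).

\citet{KM2023} combined the two features. They showed that a strategy with two barriers is again optimal, and that the order of the barriers depends on the Poisson rate. Their proof solves the Hamilton--Jacobi--Bellman (HJB) equation between trial barriers, joins the pieces by smooth fit, and solves the resulting equations for the barriers. It then checks from the formulas that the solution $v$ is concave and that $v'/v''$ is monotone. This leads to seven cases, according to the price of reinsurance and the Poisson rate. The recent treatment of positive fixed transaction costs by \citet{KMM2026} also proceeds by regimes and matching conditions. We know of no other proof of the result.

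In this paper we prove the theorem of \citet{KM2023}, in their model and under their assumptions, without separating cases. In suitable variables the HJB equation is an autonomous planar system with a locally Lipschitz right-hand side, in which the barriers do not appear. This system has an explicit solution for large surplus. We continue that solution to the left until it meets the boundary condition, and put the origin there. Smoothness and concavity are automatic, and the monotonicity of $v'/v''$ follows from one differential inequality. The whole construction is Subsection~\ref{S3.1}. The regimes enter only afterwards, when we compute the barriers and the value function.

Several ingredients are borrowed. The verification argument is the usual one, as in \citet{KM2023}. We shorten it by shifting the state by $\varepsilon$, a device known from portfolio theory (cf.\ \citealp{DN1990}). Using marginal value as a coordinate, which linearizes the equation where reinsurance is bought, is the method of \citet{HT1999}, \citet{T2000} and \citet{KM2023}; the gamma-type integrating factor in Subsection~\ref{S3.2} also comes from this line of work. \citet{GXZ2020} study the differentiated HJB equation, and prove that $v'/v''$ is monotone, in a finite-horizon problem with singular dividends. \citet{BDG2026} use an autonomous first-order reduction in a related reinsurance model. Finally, obtaining a value function from an orbit that tends to an equilibrium is standard in deterministic control (see, e.g., \citealp{CZ2020}). Our contribution is the system \eqref{sys} and its analysis in Lemma~\ref{orbit}.

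The paper is organized as follows. Section~\ref{S2} states the problem and the main theorem, and proves a verification theorem. Section~\ref{S3} constructs the solution of the HJB equation, which completes the proof of optimality, and then gives the explicit formulas. Section~\ref{S4} compares these formulas with known numerical values. The Appendix contains the computations behind them.

\section{Formulation of the problem}\label{S2}

Fix $\sigma,\delta,\gamma>0$ and safety loadings $\mu\geq\eta>0$, and put
\[
\kappa:=\mu-\eta\geq0,\qquad \rho:=\gamma+\delta .
\]
Reinsurance is called cheap if $\mu=\eta$, expensive if $\eta<\mu<2\eta$, and very expensive if $\mu\geq2\eta$. Let $W$ be a Brownian motion and $N$ an independent Poisson process of rate $\gamma$, with their usual augmented filtration. A strategy $\pi=(u,L)$ consists of a progressively measurable retention $u_t\in[0,1]$ and dividends $L_t=\int_{[0,t]}\nu_s\,\der N_s$, where $\nu\geq0$ is adapted and c\`agl\`ad. The surplus evolves as
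\begin{equation}\label{sde}
\der X_t=(\mu u_t-\kappa)\,\der t+\sigma u_t\,\der W_t-\der L_t,\qquad X_0=x\geq0,
\end{equation}
and bankruptcy occurs at $\tau:=\inf\{t>0:X_t<0\}$. The strategy is admissible, written $\pi\in\A$, if $\nu_t\leq X_{t-}$ for $t\leq\tau$. In particular $X\geq0$ on $[0,\tau]$. The expected net present value and the value function are
\[
V^\pi(x):=\E_x\int_{[0,\tau]}\e^{-\delta t}\,\der L_t,\qquad V(x):=\sup_{\pi\in\A}V^\pi(x).
\]
The associated HJB equation is
\begin{equation}\label{hjb}
\max_{0\leq u\leq1,\ 0\leq\xi\leq x}\Xi(x;u,\xi)=0\quad\text{for }x>0,\qquad v(0)=0,
\end{equation}
where
\[
\Xi(x;u,\xi):=\tfrac12\sigma^2u^2v''(x)+(\mu u-\kappa)v'(x)-\delta v(x)+\gamma[\xi+v(x-\xi)-v(x)].
\]

Let $\K$ be the class of functions $v\in C[0,\infty)\cap C^2(0,\infty)$ with $v(0)=0$ and $v'>0>v''$ on $(0,\infty)$. For $v\in\K$ define, with $\inf\emptyset=\infty$,
\begin{equation}\label{feed}
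\begin{aligned}
u^*(x)&:=\min\Big\{1,-\frac{\mu v'(x)}{\sigma^2v''(x)}\Big\},&\qquad b_1&:=\inf\{x>0:u^*(x)=1\},\\
\xi^*(x)&:=(x-b_2)^+,& b_2&:=\inf\{x>0:v'(x)<1\}.
\end{aligned}
\end{equation}
We write $\pi^*$ for the feedback strategy $u_t=u^*(X_t)$, $\nu_t=\xi^*(X_{t-})$. The following theorem is the optimality result of \citet{KM2023}: it combines their Theorem~2.2 with their Propositions~3.4, 3.7, 3.10, 3.13 and 3.15. The explicit formulas that accompany it are given in Subsection~\ref{S3.2}.

\begin{theorem}\label{main}
Let $\sigma,\delta,\gamma>0$ and $\mu\geq\eta>0$. Then $V$ is the unique solution of \eqref{hjb} in $\K$, and $V'/V''$ is strictly decreasing. The levels $b_1,b_2$ given by \eqref{feed} with $v=V$ are finite, and $\pi^*$ is optimal in $\A$ for every $x\geq0$. It is a periodic-classical barrier strategy: the retention is less than one below $b_1$ and equal to one from $b_1$ on, and the excess over $b_2$ is paid at each arrival time of $N$.
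\end{theorem}

\subsection{The candidate strategy and a verification theorem}

Set $h_*:=\eta-\mu/2$ and, for $r>0$,
\begin{equation}\label{H}
H(r):=\max_{0\leq u\leq1}\big\{\mu u-\kappa-\tfrac12\sigma^2u^2r\big\}\leq\frac{\mu^2}{2\sigma^2r}.
\end{equation}
The maximum is attained at $u=\min\{1,\mu/(\sigma^2r)\}$. Hence $H$ is a decreasing bijection from $(0,\infty)$ onto $(-\kappa,\eta)$, with inverse
\begin{equation}\label{R}
R(h)=\begin{cases}
\dfrac{\mu^2}{2\sigma^2(h+\kappa)}&\text{if }-\kappa<h\leq h_*,\\[2.5ex]
\dfrac{2(\eta-h)}{\sigma^2}&\text{if }h_*\leq h<\eta.
\end{cases}
\end{equation}
At $h_*$ both branches have value $\mu/\sigma^2$ and slope $-2/\sigma^2$, so $R$ is $C^1$.

\begin{lemma}\label{lmax}
For $v\in\K$, the maximum in \eqref{hjb} is attained at $(u^*(x),\xi^*(x))$, and \eqref{hjb} is equivalent to
\begin{equation}\label{hjb2}
v'(x)\,H\Big(-\frac{v''(x)}{v'(x)}\Big)=\delta v(x)-\gamma\int_0^x(1-v'(y))^+\,\der y\quad\text{for }x>0.
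\end{equation}
\end{lemma}

\begin{proof}
The first two terms of $\Xi$ equal $v'$ times the expression maximized in \eqref{H}, with $r=-v''/v'$. The last term is $\gamma\int_{x-\xi}^x(1-v'(y))\,\der y$, and its integrand is negative for $y<b_2$ and positive for $y>b_2$.
\end{proof}

Let $v\in\K$ solve \eqref{hjb}. By \eqref{hjb2}, $H(-v''/v')$ is $C^1$, and applying $R$ shows that $-v''/v'$ is $C^1$ too. Thus $u^*$ is bounded and locally Lipschitz on $(0,\infty)$. Solving \eqref{sde} from one arrival time to the next therefore gives a unique strong solution under $\pi^*$ until the surplus reaches $0$. After that time we take $u=1$ and $\nu=0$. This defines $\pi^*\in\A$.

\begin{theorem}[Verification theorem]\label{ver}
If $v\in\K$ solves \eqref{hjb}, then $v=V=V^{\pi^*}$ on $[0,\infty)$.
\end{theorem}

\begin{proof}
Take $\pi\in\A$, $\varepsilon\geq0$ and a stopping time $S\leq\tau$ such that $Y_s:=X_{s-}+\varepsilon$ is bounded below by a positive constant for $s\leq S$. The drift in \eqref{sde} is at most $\eta$, so
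\begin{equation}\label{mom}
\E_xX_{t\wedge S}\leq x+\eta t.
\end{equation}
Put $Z_t:=\e^{-\delta t}v(X_t+\varepsilon)+\int_{[0,t]}\e^{-\delta s}\,\der L_s$. Applying It\^o's formula between arrival times and adding the jumps, we obtain on $[0,S]$
\[
\e^{\delta s}\,\der Z_s=\Xi(Y_s;u_s,\nu_s)\,\der s+\sigma u_sv'(Y_s)\,\der W_s+[\nu_s+v(Y_s-\nu_s)-v(Y_s)](\der N_s-\gamma\,\der s).
\]
By concavity, $v'(Y_s)$ is bounded and the square bracket is bounded in modulus by a constant times $1+Y_s$. In view of \eqref{mom}, the last two terms give martingales when stopped at $S$. Since $\Xi\leq0$,
\begin{equation}\label{super}
\E_xZ_{t\wedge S}\leq v(x+\varepsilon).
\end{equation}
By Lemma~\ref{lmax}, equality holds if $\pi=\pi^*$ and $\varepsilon=0$.

First take $\varepsilon>0$ and $S=\tau$. Since $v\geq0$, letting $t\to\infty$ in \eqref{super} gives $V^\pi(x)\leq v(x+\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $V\leq v$, which also settles the case $x=0$.

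Next take $\pi=\pi^*$, $\varepsilon=0$, $x>1/n$ and $S=\inf\{t:X_t\leq1/n\}$. Splitting according to whether $S\leq t$, and using Jensen's inequality with \eqref{mom}, we find
\[
v(x)=\E_xZ_{t\wedge S}\leq v(1/n)+\e^{-\delta t}v(x+\eta t)+V^{\pi^*}(x).
\]
The function $v$ grows at most linearly, so letting $t,n\to\infty$ gives $v\leq V^{\pi^*}\leq V$.
\end{proof}

\section{Solving the HJB equation and describing the optimal barriers}\label{S3}

\subsection{One construction for all parameters}\label{S3.1}

For a solution $v\in\K$, put $q=1/v'$ and $h=H(-v''/v')$. The left-hand side of \eqref{hjb2} is then $h/q$, and differentiation gives
\begin{equation}\label{sys}
q'=qR(h),\qquad h'=hR(h)+\delta-\gamma(q-1)^+ .
\end{equation}
We shall solve \eqref{sys} first and define $v$ afterwards. The right-hand side is locally Lipschitz on the strip
\[
D:=\{(q,h):q>0,\ 0<h<\eta\}.
\]
Let $m$ be the positive root of $m(m+\eta)=\sigma^2\rho/2$, let $\lambda:=-\rho/m$, and consider the line
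\begin{equation}\label{line}
\Lambda(q):=\eta-\frac{\sigma^2}{2m}(\rho-\gamma q)=\frac{\sigma^2\gamma}{2m}\,q-m .
\end{equation}

\begin{lemma}\label{orbit}
System \eqref{sys} has a solution $(q,h):(0,\infty)\to D$ with $q'>0$, $h'>0$ and $h(0+)=0$. The set $J:=\{x>0:q(x)>1,\ h(x)>h_*\}$ is a non-empty half-line, and there is $C>0$ such that
\begin{equation}\label{tail}
\frac1{q(x)}=\frac\gamma\rho+C\e^{\lambda x},\qquad h(x)=\Lambda(q(x))\qquad\text{for }x\in J.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The solution for large $x$.} Define $(q,h)$ on $\mathbb{R}$ by \eqref{tail} with $C=1$. Then $q'=q(\rho-\gamma q)/m$, the function $q$ increases from $0$ to $\rho/\gamma>1$, and $h$ increases to $\eta$. So the conditions $q>1$ and $h>h_*^+:=\max\{h_*,0\}$ define a half-line $(x_0,\infty)$. There \eqref{R} and \eqref{line} give $R(h)=(\rho-\gamma q)/m$. Hence $q'=qR(h)$ and
\[
0<h'=\frac{\sigma^2\gamma}{2m}\,qR(h)=(h+m)R(h)=hR(h)+\rho-\gamma q .
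\]
Thus \eqref{sys} holds on $(x_0,\infty)$. Keep only this part, and continue it to the left as a solution of \eqref{sys} in $D$, to a maximal interval $(a,\infty)$.

\emph{Monotonicity.} Clearly $q'>0$ in $D$. The function $h'$ is locally Lipschitz and, with the continuous function $c:=R(h)+hR'(h)$,
\[
h''=c\,h'-\gamma q'\mathbf{1}_{\{q>1\}}\leq c\,h'\quad\text{a.e.}
\]
So $h'\exp(-\int c)$ is non-increasing. It is positive for large $x$, and therefore $h'>0$ on all of $(a,\infty)$.

\emph{The left endpoint.} Fix $x_1>x_0$. For $x\leq x_1$ we have $(\ln q)'=R(h)\geq R(h(x_1))>0$. If $a=-\infty$, then $q\leq1$ near $-\infty$, so $h'\geq\delta$ there, which contradicts $h>0$. Hence $a$ is finite. If $h(a+)>0$, then $(\ln q)'\leq R(h(a+))$, so $q(a+)>0$. The solution would then have a limit in $D$ at $a$, which contradicts maximality. Hence $h(a+)=0$.

The system is autonomous, so we may translate $x$ to make $a=0$; in \eqref{tail} this changes only $C$. Finally $q(x_0+)=1$ or $h(x_0+)=h_*^+$, so monotonicity gives $J=(x_0,\infty)$.
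\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
With $(q,h)$ as in Lemma~\ref{orbit}, define $v>0$ on $(0,\infty)$ by
\begin{equation}\label{v}
\delta v(x):=\frac{h(x)}{q(x)}+\gamma\int_0^x\Big(1-\frac1{q(y)}\Big)^+\der y .
\end{equation}
By \eqref{sys}, $(h/q)'=\delta/q-\gamma(1-1/q)^+$. Therefore $v$ is $C^2$, with
\begin{equation}\label{vder}
v'=1/q>0,\qquad v''=-R(h)/q<0 .
\end{equation}
In particular $H(-v''/v')=h$, so \eqref{v} is exactly \eqref{hjb2}.

For the boundary condition, \eqref{H} gives $hR(h)\leq\mu^2/(2\sigma^2)$. Thus $h'$ is bounded and $h(x)=O(x)$. Since $v$ is positive, increasing and concave, $x/q(x)=xv'(x)\leq v(x)-v(0+)\to0$ as $x\downarrow0$. Hence $h/q\to0$, and $v(0+)=0$ by \eqref{v}.

With $v(0):=0$, the function $v$ thus belongs to $\K$ and solves \eqref{hjb}. Theorem~\ref{ver} gives $v=V=V^{\pi^*}$, and also uniqueness in $\K$. The ratio $V'/V''=-1/R(h)$ is strictly decreasing because $h'>0$. Finally, by \eqref{R} and \eqref{vder},
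\begin{equation}\label{bar}
u^*=\min\Big\{1,\frac{2(h+\kappa)}\mu\Big\},\qquad b_1=\inf\{x>0:h(x)\geq h_*\},\qquad b_2=\inf\{x>0:q(x)>1\}.
\end{equation}
So $u^*$ is continuous and non-decreasing, and both levels are finite because $J\neq\emptyset$.
\end{proof}

\subsection{Explicit forms for non-cheap and cheap reinsurance}\label{S3.2}

The proof of optimality is complete, and it remains to compute. The regimes correspond to the order in which the orbit, traced backwards, meets the lines $q=1$, $h=h_*$ and $h=0$. The results of this subsection are proved in the Appendix. Put
\begin{equation}\label{const}
\begin{gathered}
\bar\eta:=\frac{2\sigma^2}{\mu^2},\qquad k:=1+\delta\bar\eta,\qquad u_0:=\frac{2\kappa}\mu,\qquad
\gamma_0:=\frac{\sigma^2\delta^2}{2\eta^2},\qquad\gamma_1:=\delta(k-u_0),\\
h_\gamma:=\Lambda(1)=\eta-\frac{\sigma^2\delta}{2m},\qquad
\alpha_\gamma:=\Lambda^{-1}(h_*)=1+\frac1\gamma\Big(\delta-\frac{\mu m}{\sigma^2}\Big),
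\end{gathered}
\end{equation}
and let $\theta_-<0<\theta_+$ be the roots of $\frac12\sigma^2\theta^2+\eta\theta-\delta=0$.

Two functions describe the part of the orbit not covered by \eqref{tail}. The first is
\[
\Phi(z):=\int_0^z\frac{\der y}{\delta+yR(y)},\qquad 0\leq z\leq\eta .
\]
By partial fractions,
\begin{equation}\label{Phi}
\Phi(z)=\begin{cases}
\dfrac{\bar\eta z}k+\dfrac{\bar\eta\kappa}{k^2}\ln\Big(1+\dfrac{kz}{\delta\bar\eta\kappa}\Big)&\text{if }0\leq z\leq h_*^+,\\[2.5ex]
\Phi(h_*^+)+\dfrac1{\theta_+-\theta_-}\ln\dfrac{(\delta-\theta_-z)(\delta-\theta_+h_*^+)}{(\delta-\theta_+z)(\delta-\theta_-h_*^+)}&\text{if }h_*^+\leq z\leq\eta,
\end{cases}
\end{equation}
where the logarithmic term in the first line is absent if $\kappa=0$.

The second function is needed only when $\mu<2\eta$, that is, when $u_0<1$. Let $F(y):=y^k$ for $0<y\leq1$ and $F(y):=y^{k+\gamma\bar\eta}\e^{-\gamma\bar\eta(y-1)}$ for $y\geq1$. For $\beta>0$ define
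\begin{equation}\label{U}
U(y;\beta):=F(y)\bigg[\frac1{F(\beta)}+u_0\int_y^\beta\frac{\der z}{zF(z)}\bigg]>0,\qquad 0<y\leq\beta .
\end{equation}
This is the solution of the linear equation
\begin{equation}\label{lin}
yU'=[k-\gamma\bar\eta(y-1)^+]\,U-u_0,\qquad U(\beta)=1.
\end{equation}
Write $\ell(\beta):=\inf\{y\in(0,\beta):U(\cdot\,;\beta)>u_0\text{ on }[y,\beta]\}$.

\begin{lemma}\label{g2}
Let $\eta\leq\mu<2\eta$. The function $\varphi(\gamma):=U(1;\alpha_\gamma)$ is continuous and strictly increasing on $(0,\gamma_1]$, with $\varphi(\gamma_1)=1$. If $\mu>\eta$, the equation $\varphi(\gamma)=u_0$ has exactly one root $\gamma_2\in(0,\gamma_1)$.
\end{lemma}

If $\mu=\eta$, then $\varphi>0=u_0$, and we set $\gamma_2:=0$.

\begin{prop}[The barriers]\label{pbar}
\leavevmode
\begin{enumerate}
\item[(i)] If $\mu\geq2\eta$, then $b_1=0$. Moreover $b_2=0$ for $\gamma\leq\gamma_0$, and $b_2=\Phi(h_\gamma)>0$ for $\gamma>\gamma_0$.
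\item[(ii)] If $\eta\leq\mu<2\eta$ and $\gamma\geq\gamma_1$, then $0<b_1=\Phi(h_*)\leq b_2=\Phi(h_\gamma)$, and $b_1=b_2$ exactly when $\gamma=\gamma_1$.
\item[(iii)] If $\eta\leq\mu<2\eta$ and $\gamma<\gamma_1$, then $b_2=0$ for $\gamma\leq\gamma_2$, and $b_2=\Phi\big(\frac\mu2[\varphi(\gamma)-u_0]\big)>0$ for $\gamma>\gamma_2$. In both cases
\[
b_1=b_2+\frac{\sigma^2}\mu\int_{\max\{1,\ell(\alpha_\gamma)\}}^{\alpha_\gamma}U(y;\alpha_\gamma)\,\frac{\der y}y>b_2 .
\]
\end{enumerate}
\end{prop}

\begin{prop}[The value function]\label{pval}
Let $\mu\geq\eta>0$, $b:=\max\{b_1,b_2\}$ and $\bar q:=\max\{1,\Lambda^{-1}(h_*^+)\}$.
\begin{enumerate}
\item[(i)] For $x\geq b$,
\[
V(x)=V(b)+\frac\gamma\rho(x-b)+\Big(\frac1{\bar q}-\frac\gamma\rho\Big)\frac{\e^{\lambda(x-b)}-1}\lambda .
\]
\item[(ii)] If $b_1<b_2$, then for $b_1\leq x\leq b_2$,
\[
V(x)=\frac{(\delta-\theta_-h_\gamma)\e^{\theta_+(x-b_2)}-(\delta-\theta_+h_\gamma)\e^{\theta_-(x-b_2)}}{\delta(\theta_+-\theta_-)} .
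\]
\item[(iii)] Suppose that $b_1>0$, that is, $\mu<2\eta$. Let $\beta:=1/V'(b_1)$, which equals $\alpha_\gamma$ if $\gamma\leq\gamma_1$ and is given by (ii) if $\gamma>\gamma_1$. On $(0,b_1]$, in terms of the parameter $y=1/V'(x)\in(\ell(\beta),\beta]$,
\[
x=\frac{\sigma^2}\mu\int_{\ell(\beta)}^yU(z;\beta)\frac{\der z}z,\qquad
V(x)=\frac{\sigma^2}\mu\int_{\ell(\beta)}^yU(z;\beta)\frac{\der z}{z^2},\qquad u^*(x)=U(y;\beta).
\]
\end{enumerate}
\end{prop}

\begin{rem}
For cheap reinsurance, both barriers are positive for every $\gamma>0$. On $(0,\min\{b_1,b_2\})$ system \eqref{sys} gives $h=kx/\bar\eta$, and \eqref{v} gives $V'/V=\delta/h$. On that interval, therefore, $u^*(x)=\mu kx/\sigma^2$ and $V$ is a multiple of $x^{\delta\bar\eta/k}$.
\end{rem}

\begin{rem}
In the notation of \citet{KM2023}, $\lambda=\lambda_\gamma$ and $h_\gamma=\delta f_1(\gamma)$. Also $F(y)=yg(y)/g(1)$ for $y\geq1$, where $g$ is their gamma density, and $\Phi(h_*)$ is their $\bar x$ (or $\hat x$ if $\mu=\eta$). Multiplying $\varphi(\gamma)=u_0$ by $\sigma^2\e^{\gamma\bar\eta}/\mu$ gives their equation $f_3(\gamma)=f_4(\gamma)$. Hence $\gamma_0,\gamma_1,\gamma_2$ are their critical rates.
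\end{rem}

\section{Numerical results}\label{S4}

As $\gamma\uparrow\infty$ we have $m\uparrow\infty$ and $h_\gamma\uparrow\eta$. By Propositions~\ref{pbar} and \ref{pval}, $b_1$ is eventually equal to $\Phi(h_*^+)$, while $b_2\to\Phi(\eta)$ and $V(b_2)\to\eta/\delta$. Table~\ref{tab} evaluates \eqref{const} and \eqref{Phi} for the three parameter sets of \citet{KM2023}. The critical rates and limiting barriers agree with those reported there. For the second row they also report $\gamma_2\approx0.3979$, and Simpson's rule in \eqref{U} gives $\varphi(0.3979)\approx0.750=u_0$. These checks play no part in the proofs.

\begin{table}[ht]
\centering
\begin{tabular}{|l|cccc|c|cc|}\hline
Reinsurance&$\delta$&$\sigma$&$\mu$&$\eta$&Critical rate&$\Phi(h_*^+)$&$\Phi(\eta)$\\\hline
Very expensive&0.5&0.3&1.2&0.2&$\gamma_0=0.28125$&0&0.3121\\
Expensive&1.5&0.3&0.8&0.5&$\gamma_1\approx1.0078$&0.0512&0.2131\\
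Cheap&1.5&0.5&0.7&0.7&$\gamma_1\approx3.7959$&0.1411&0.3071\\\hline
\end{tabular}
\caption{Critical rates, and the limits of the two barriers as $\gamma\to\infty$.}\label{tab}
\end{table}

\appendix
\section{Proofs of the explicit formulas}

The root $m$ increases strictly with $\gamma$, and so does $h_\gamma$. We have $h_\gamma=0$ when $m=\sigma^2\delta/(2\eta)$, and $h_\gamma=h_*$ when $m=\sigma^2\delta/\mu$. Substituting these values in $\gamma=2m(m+\eta)/\sigma^2-\delta$ gives $\gamma_0$ and $\gamma_1$, respectively. Since $\Lambda$ is increasing, it follows that
\begin{equation}\label{sign}
\operatorname{sgn}h_\gamma=\operatorname{sgn}(\gamma-\gamma_0),\qquad
\operatorname{sgn}(h_\gamma-h_*)=\operatorname{sgn}(1-\alpha_\gamma)=\operatorname{sgn}(\gamma-\gamma_1).
\end{equation}

\subsection{Proof of Lemma~\ref{g2}}

Continuity and $\varphi(\gamma_1)=1$ follow from \eqref{U} and $\alpha_{\gamma_1}=1$. Write $U_\gamma:=U(\cdot\,;\alpha_\gamma)$. On $[1,\alpha_\gamma]$ the coefficient of $U$ in \eqref{lin} is at least $k-\gamma\bar\eta(\alpha_\gamma-1)=1+2m/\mu$, so
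\begin{equation}\label{ineq}
yU_\gamma'\geq U_\gamma-u_0+\frac{2m}\mu\,U_\gamma\quad\text{on }[1,\alpha_\gamma].
\end{equation}
Thus, once $U_\gamma\geq u_0$ at a point of this interval, $U_\gamma$ increases strictly from that point on. In particular $U_\gamma<1$ on $[1,\alpha_\gamma)$, and
\begin{equation}\label{crit}
\ell(\alpha_\gamma)<1\iff\varphi(\gamma)>u_0 .
\end{equation}

Let $\gamma<\tilde\gamma\leq\gamma_1$. The quantity $\delta-\mu m/\sigma^2$ in \eqref{const} is non-negative and strictly decreasing on $(0,\gamma_1]$, so $1\leq\alpha_{\tilde\gamma}<\alpha_\gamma$. The difference $w:=U_{\tilde\gamma}-U_\gamma$ is therefore positive at $\alpha_{\tilde\gamma}$. By \eqref{lin} and $U_{\tilde\gamma}>0$, it satisfies $yw'\leq[k-\gamma\bar\eta(y-1)]w$ on $[1,\alpha_{\tilde\gamma}]$. So $w/F$ is non-increasing there, with $F$ taken at rate $\gamma$, and $\varphi(\tilde\gamma)-\varphi(\gamma)=w(1)>0$.

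Finally, let $u_0>0$. If $\varphi(\gamma)\geq u_0$, integrating \eqref{ineq} gives $1\geq(2mu_0/\mu)\ln\alpha_\gamma$. As $\gamma\downarrow0$, however, $m$ has a positive limit and $\alpha_\gamma\to\infty$. Hence $\varphi(\gamma)<u_0$ for small $\gamma$, while $\varphi(\gamma_1)=1>u_0$. This gives the unique root $\gamma_2$.\qed

\subsection{Proofs of Propositions~\ref{pbar} and \ref{pval}}

We integrate \eqref{sys} on three intervals, using \eqref{bar} throughout.

\emph{Above both barriers.} We have $J=(b,\infty)$, and the proof of Lemma~\ref{orbit} shows that
\begin{equation}\label{exit}
q(b+)=\bar q,\qquad h(b+)=\Lambda(\bar q)=\max\{h_\gamma,h_*,0\}.
\end{equation}
Integrating $V'=1/q$ by means of \eqref{tail} gives Proposition~\ref{pval}(i).

\emph{Below $b_2$.} Here $h'=\delta+hR(h)$ and $h(0+)=0$, so
\begin{equation}\label{low}
x=\Phi(h(x))\quad\text{for }0<x\leq b_2 .
\end{equation}

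\emph{Below $b_1$.} Since $h(0+)=0$, we have $b_1>0$ exactly when $h_*>0$, that is, when $\mu<2\eta$. In that case $u^*=u_0+2h/\mu$ and $R(h)=\mu/(\sigma^2u^*)$ on $(0,b_1]$. Taking $q$ as the independent variable in \eqref{sys} gives
\begin{equation}\label{par}
q\frac{\der u^*}{\der q}=u^*-u_0+\bar\eta[\delta-\gamma(q-1)^+]u^*,\qquad
\frac{\der x}{\der q}=\frac{\sigma^2u^*}{\mu q},\qquad\frac{\der V}{\der q}=\frac{\sigma^2u^*}{\mu q^2}.
\end{equation}
The first equation is \eqref{lin}, so $u^*=U(q;\beta)$ with $\beta=q(b_1)$. As $u^*>u_0$ and $u^*(0+)=u_0$, we have $q(0+)=\ell(\beta)$. Integrating the other two equations gives the formulas in Proposition~\ref{pval}(iii).

We can now prove Proposition~\ref{pbar}.

(i) If $\mu\geq2\eta$, then $b_1=0$ and $b=b_2$. By \eqref{exit}, $h(b_2+)=\max\{h_\gamma,0\}$. The claim follows from \eqref{sign} and \eqref{low}.

(ii) If $\mu<2\eta$ and $\gamma\geq\gamma_1$, then \eqref{sign} and \eqref{exit} give $(q,h)(b)=(1,h_\gamma)$. So $b=b_2$, and \eqref{low} applies at both barriers, with $h(b_1)=h_*$. The barriers coincide exactly when $\gamma=\gamma_1$, and then $\beta=1=\alpha_\gamma$.

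(iii) If $\mu<2\eta$ and $\gamma<\gamma_1$, then $(q,h)(b)=(\alpha_\gamma,h_*)$ with $\alpha_\gamma>1$. So $b=b_1>b_2$ and $\beta=\alpha_\gamma$. Now $b_2>0$ exactly when $q(0+)=\ell(\alpha_\gamma)<1$, which by \eqref{crit} and Lemma~\ref{g2} means $\gamma>\gamma_2$. In that case $q(b_2)=1$ and $u^*(b_2)=\varphi(\gamma)$, so $h(b_2)=\frac\mu2[\varphi(\gamma)-u_0]$, and \eqref{low} gives $b_2$. In either case $q(b_2+)=\max\{1,\ell(\alpha_\gamma)\}$, and the second equation in \eqref{par} gives $b_1-b_2$.

It remains to prove Proposition~\ref{pval}(ii). If $b_1<b_2$, then $(q,h)(b_2)=(1,h_\gamma)$. Hence $V'(b_2)=1$ and, by \eqref{v}, $V(b_2)=h_\gamma/\delta$. On $(b_1,b_2)$ equation \eqref{hjb2} reads $\frac12\sigma^2V''+\eta V'-\delta V=0$, and the stated function is its solution with these data.\qed

\end{document}
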